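\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}{Claim}

\newcommand{\cd}{{\cal D}}
\newcommand{\cc}{{\cal C}}
\newcommand{\cu}{{\cal U}}
\newcommand{\cx}{{\cal X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sens}{sens}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Learning DNF Formulas with $1$-Local Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A membership query is \emph{$q$-local} if it is obtained from a training example by flipping at most $q$ bits. Bary-Weisberg, Daniely and Shalev-Shwartz showed that $1$-local queries suffice to learn DNFs whose terms all have ``evident'' examples, and asked for less restrictive assumptions.

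We remove the assumption on the formula altogether. With $1$-local queries, \emph{every} polynomial-size DNF can be learned in time $n^{O(\log\log n)}$ under \emph{every} locally smooth distribution. In particular, this holds for an arbitrary unknown distribution perturbed by any constant rate of noise. The algorithm uses polynomially many examples and non-adaptive queries, outputs a DNF, and tolerates persistent label noise. The same running time was previously obtained with $O(\log n)$-local queries under the uniform distribution.

We also prove a matching lower bound at accuracy $1/n$. Even under the uniform distribution, $(\log^{0.99}n)$-local queries require time $n^{\Omega(\log\log n)}$, and $o(\log n)$-local queries require superpolynomial time. These bounds are unconditional for statistical algorithms, which include ours. For general algorithms they follow from a hardness assumption on juntas.
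\end{abstract}

\section{Introduction}

An apprentice watches an expert sort mushrooms. It would be of little use to ask the expert about an invented specimen with a random list of features. It is easy, however, to point at a mushroom on the table and ask, ``What if this one had white gills?'' How much can be learned from questions that change a single feature of a real example?

Valiant's model \cite{V84} allows the learner to ask for the label of any point. Such \emph{membership queries} are powerful, but the points that algorithms ask about are often meaningless to people \cite{BL92}. Awasthi, Feldman and Kanade \cite{AFK13} therefore proposed \emph{local} queries, which must be close in Hamming distance to a training example. They showed that DNFs can be learned under the uniform distribution in time $n^{O(\log\log n)}$ with $O(\log n)$-local queries. They also introduced \emph{locally smooth} distributions, in which neighboring points have comparable probabilities, but their DNF algorithm does not cover this class.

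Bary-Weisberg, Daniely and Shalev-Shwartz \cite{BDS16} showed that some assumption is needed: for arbitrary distributions, even $n^{0.99}$-local queries do not help to learn DNFs. They also showed that $1$-local queries suffice if every term has \emph{evident examples}, whose neighbors reveal the entire term at once. They left open the search for less restrictive assumptions.

We show that local smoothness alone is enough, and we determine what can be gained from queries of small radius.
\begin{itemize}
\item DNFs with $s$ terms can be learned to accuracy $\epsilon$ with $1$-local queries, under every locally smooth distribution, in time
\[
\poly(n)\cdot (s/\epsilon)^{O(\log\log(s/\epsilon))}.
\]
The algorithm draws $\poly(s/\epsilon)\log n$ examples, queries their neighbors, and returns a DNF with $O(s\log(1/\epsilon))$ terms. It does not need to learn the distribution.

\item Consequently, \emph{any} distribution becomes tractable in this sense once each bit is flipped with a small constant probability. For DNFs of width $O(\log n)$, a noise rate of $1/\poly(\log n)$ already gives time $n^{O(\log\log n)}$. The method also handles persistent label noise, and decision lists of logarithmic width.

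\item The exponent $\log\log n$ is optimal for every radius from $1$ to $\log^{0.99}n$, already for the uniform distribution with $s=1/\epsilon=n$. Moreover, no radius $o(\log n)$ gives polynomial time. We prove this unconditionally for statistical algorithms, and by a reduction from learning juntas for general algorithms.
\end{itemize}
For statistical algorithms the picture in this range is therefore complete. Without queries, the complexity of learning DNFs is $n^{\Theta(\log n)}$ \cite{Ver90,BFJ94}. One flip reduces it to $n^{\Theta(\log\log n)}$, and $\log^{0.99}n$ flips reduce it no further. We do not settle whether radius $O(\log n)$ allows polynomial time.

\section{Previous Work}

\paragraph{Membership Queries}
Under the uniform distribution, Mansour \cite{Man95} learned DNFs to constant accuracy in time $n^{O(\log\log n)}$. Jackson \cite{Jac97} achieved polynomial time, also for bounded product distributions. Recent work extends this to a class of tree-structured distributions \cite{HK25}, and to agnostic learning under the uniform distribution at inverse-polylogarithmic accuracy \cite{Ghe27}. These algorithms make non-local queries. For arbitrary distributions, queries do not help under cryptographic assumptions \cite{AK95}; see \cite{ANPS25} for recent progress on special cases. For general locally smooth distributions, we know of no published algorithm, even with unrestricted queries, that improves on the $n^{O(\log n)}$ enumeration of all short terms \cite{Ver90}.

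\paragraph{Local Membership Queries}
Besides their result on DNFs, Awasthi et al.\ \cite{AFK13} used $O(\log n)$-local queries to learn sparse polynomials under locally smooth distributions and decision trees under bounded product distributions. Our algorithm makes exactly the same queries as the algorithm of \cite{BDS16}. DNFs can also be learned from long random walks on the cube \cite{BMOS05}, and from random examples under product distributions with randomly perturbed biases \cite{KST09}.

\paragraph{Ideas that we use}
The closest algorithm in spirit is that of Blanc, Lange, Qiao and Tan \cite{BLQT22}, which learns decision trees under the uniform distribution by branching on influential variables. For DNFs, all useful variables may have polynomially small influence, so we branch on \emph{sets} of literals and pay in proportion to their size. The analysis uses Nisan's observation on minimal sensitive blocks \cite{Nis91} and a variant of the coding lemma of Paturi, Pudl\'ak and Zane \cite{PPZ99}. Sets are grown one element at a time, as in \cite{AS94,AFK13}. Error-correcting codes were used to neutralize local queries in \cite{AFK13,BDS16}. Our lower bound follows this idea, with a code that is both dense in the cube and recognized by a small formula.

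\section{Setting}

Let $\cx=\{-1,1\}^n$ with $n\ge2$, and write $\x^{\oplus j}$ for $\x$ with its $j$-th coordinate flipped. A \emph{term} is a set of literals on distinct variables, and its \emph{width} is its size. We write $\x\models I$ if $\x$ satisfies every literal of $I$. A \emph{decision list} is a sequence of rules $(T_1,c_1),\ldots,(T_m,c_m)$, where the $T_i$ are terms, $T_m=\emptyset$ and $c_i\in\{0,1\}$. It outputs the label of the first satisfied term. A DNF with $s$ terms is thus a decision list with $s+1$ rules.

The learner receives examples $(\x,f(\x))$, with $\x$ drawn independently from an unknown distribution $\cd$. With \emph{$q$-local queries}, it may also ask for $f(\z)$ whenever $\z$ is within Hamming distance $q$ of a training example. It \emph{learns to accuracy $\epsilon\in(0,1)$} if, with probability at least $3/4$, it returns $h$ with $\Pr_{\x\sim\cd}(h(\x)\ne f(\x))<\epsilon$. The parameters that appear in our theorems are given to the learner.

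\begin{definition}[\cite{AFK13}]
For $\alpha\ge1$, a distribution $\cd$ is \emph{$\alpha$-smooth} if $\cd(\x^{\oplus j})\le\alpha\cd(\x)$ for all $\x$ and $j$. It is \emph{locally smooth} if it is $\alpha$-smooth for a constant $\alpha$.
\end{definition}

Mixtures of $\alpha$-smooth distributions are $\alpha$-smooth. Hence, drawing a point from an arbitrary distribution and flipping each bit independently with probability $\rho\le 1/2$ gives a $\frac{1-\rho}{\rho}$-smooth distribution.

Put $\kappa=\frac{\alpha}{1+\alpha}\le e^{-1/(2\alpha)}$. Under an $\alpha$-smooth distribution, conditioned on the values of any set of other coordinates, each value of $x_j$ has probability at most $\kappa$. It follows that, for every term $T$ and every $A\subseteq\cx$,
\begin{equation}\label{eq:smooth}
\Pr(\x\models T)\le\kappa^{|T|},\qquad
\Pr(\x\text{ or a neighbor of }\x\text{ is in }A)\le(1+\alpha n)\,\cd(A).
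\end{equation}

The next definition adapts Kearns' statistical query model \cite{Kea98} to local queries.

\begin{definition}
A \emph{$q$-local statistic} is the expectation, over $\x\sim\cd$, of a $[-1,1]$-valued function of $\x$ and of the labels of all points within distance $q$ of $\x$. A \emph{$q$-local statistical algorithm with tolerance $\gamma$} accesses the target only by adaptively requesting such statistics. Each is returned with an arbitrary additive error of at most $\gamma$.
\end{definition}

\section{Learning DNFs under Smooth Distributions}

The neighbors of a positive example tell us which of its features are indispensable.

\begin{definition}
Let $g:\cx\to\{0,1\}$. A literal on the variable $x_j$ is \emph{exposed} at $\x$ if $\x$ satisfies it, $g(\x)=1$ and $g(\x^{\oplus j})=0$. Let $E(\x)$ be the set of exposed literals. For a term $I$, and a nonempty term $U$ on other variables, define
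\[
p(I)=\Pr(\x\models I,\ g(\x)=0),\qquad b(I,U)=\Pr(\x\models I,\ U\subseteq E(\x)).
\]
\end{definition}

Both $p$ and $b$ are $1$-local statistics. An evident example for a term $T$, in the sense of \cite{BDS16}, has $E(\x)=T$. In general, however, a DNF may never expose more than one literal at a time; the formulas of Section~\ref{sec:lower} are of this kind. We will therefore assemble each term from pieces that are exposed at different examples.

\begin{theorem}\label{thm:main}
Let $\cd$ be $\alpha$-smooth and let $f$ be a DNF with at most $s$ terms. Let $w\ge1$ be an integer such that the probability of satisfying a term of $f$ wider than $w$ is at most $\epsilon/4$. Then Algorithm~\ref{alg:dnf} learns $f$ to accuracy $\epsilon$ in time
\[
\poly(n,s,1/\epsilon)\cdot(2\alpha w)^{O(w)}.
\]
It uses $(2\alpha)^{O(w)}\poly(s/\epsilon)\log n$ examples and queries only their neighbors. Its output is a DNF with at most $\lceil s\ln(4/\epsilon)\rceil$ terms.
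\end{theorem}

By \eqref{eq:smooth}, one can always take $w=\lceil2\alpha\ln(4s/\epsilon)\rceil$. This gives the first part of the next corollary. For the second part, take $w$ to be the width of the formula.

\begin{corollary}\label{cor:main}
Under every locally smooth distribution, $s$-term DNFs are learnable with $1$-local queries, from $\poly(s/\epsilon)\log n$ examples, in time $\poly(n)(s/\epsilon)^{O(\log\log(s/\epsilon))}$. For $s,1/\epsilon\le\poly(n)$ and DNFs of width $O(\log n)$, the time is $n^{O(\log\log n)}$ even when $\alpha=\poly(\log n)$.
\end{corollary}

In particular, the running time is polynomial whenever $s/\epsilon\le n^{1/\log\log n}$.

\subsection{An algorithm}

The main step is a search for terms that contain almost no negative examples. Given $w\ge1$ and $0<\theta<1$, set
\[
\tau_d=\max\{(2\alpha w)^{-d},\,(4\alpha)^{-w}\}\quad(1\le d\le w),
\qquad \gamma=\frac{\theta\,(4\alpha)^{-w}}{16}.
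\]
The search uses estimates $\hat p,\hat b$ of $p,b$.

\begin{algorithm}[ht]
\caption{\textsc{Search}$(g,w,\theta)$}\label{alg:search}
Start with $\cc=\emptyset$, run \textsc{Visit}$(\emptyset)$, and return $\cc$. The procedure \textsc{Visit}$(I)$ is:
\begin{algorithmic}
\IF{$\hat p(I)\le2\theta$}
\STATE Add $I$ to $\cc$
\ELSE
\FOR{$d=1,\ldots,w-|I|$}
\STATE $\cu_0=\{\emptyset\}$
\FOR{$i=1,\ldots,d$}
\STATE Extend each set in $\cu_{i-1}$, in all possible ways, by one literal whose variable occurs neither in that set nor in $I$
\STATE Let $\cu_i$ consist of the extensions $U$ with $\hat b(I,U)\ge\tau_d\,\hat p(I)/2$
\ENDFOR
\STATE Run \textsc{Visit}$(I\cup U)$ for every $U\in\cu_d$
\ENDFOR
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:search}
Let $\cd$ be $\alpha$-smooth, and let $g$ be a decision list with at most $m$ rules, of arbitrary widths. Suppose that all estimates have error at most $\gamma$. Then:
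\begin{enumerate}
\item Every $I\in\cc$ has $|I|\le w$ and $p(I)\le3\theta$.
\item Every term $T$ of width at most $w$ on which $g$ is identically $1$ has a subset in $\cc$.
\item The size of $\cc$ is at most $N=(\alpha\ln(nm/\gamma))^{O(w)}$, and the search uses at most $nN$ estimates.
\end{enumerate}
\end{lemma}

\noindent{\bf Idea} Suppose that we have found a part $I$ of a term $T$. Start at a negative example satisfying $I$, and move towards $T$ until the label changes. If this takes few flips, we reach a fairly likely point. If it takes many flips, the point may be unlikely, but it exposes \emph{all} of the flipped literals. So $d$ new literals of $T$ are exposed together with probability at least $(2\alpha w)^{-d}p(I)$. On the other hand, few sets of $d$ literals are exposed this often. Each literal of $T$ therefore costs only a polylogarithmic factor, although it is chosen from $2n$ possibilities.

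\begin{claim}\label{cl:progress}
Suppose that $g$ is identically $1$ on a term $T$ of width at most $w$. If $I\subseteq T$ and $p(I)>0$, then some nonempty $U\subseteq T\setminus I$ has $b(I,U)\ge\tau_{|U|}\,p(I)$.
\end{claim}

\begin{proof}
Let $\x\models I$ and $g(\x)=0$. Flipping the variables of all the literals of $T$ that $\x$ violates gives a positive point. Choose an inclusion-minimal set $U(\x)$ of these literals whose flipping gives a positive point $\z$. Then $U(\x)$ is a nonempty subset of $T\setminus I$, and $\z$ satisfies $I\cup U(\x)$. By minimality, undoing any one of the flips gives a negative point. Hence $U(\x)\subseteq E(\z)$.

Since
\[
\sum_{\emptyset\ne U\subseteq T}2^{-|U|}\binom{w}{|U|}^{-1}\le\sum_{d\ge1}2^{-d}=1,
\]
there is a set $U$, of some size $d$, such that the points with $U(\x)=U$ have total probability at least $2^{-d}\binom wd^{-1}p(I)$. On these points the map $\x\mapsto\z$ is injective, and $\cd(\z)\ge\alpha^{-d}\cd(\x)$. Therefore
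\[
b(I,U)\ge(2\alpha)^{-d}\binom wd^{-1}p(I)\ge\tau_d\,p(I),
\]
where we used $\binom wd\le\min\{w^d,2^w\}$.
\end{proof}

Let $\sens(\x)$ be the number of coordinates $j$ with $g(\x^{\oplus j})\ne g(\x)$.

\begin{claim}\label{cl:sens}
Let $0<\delta<1$, $r=\lceil2\alpha\ln(2m(1+\alpha n)/\delta)\rceil$ and $L=r+r^2$. Then $\Pr(\sens(\x)>L)\le\delta$.
\end{claim}

\begin{proof}
Call a term of the list \emph{wide} if its width exceeds $r$, and \emph{narrow} otherwise. By \eqref{eq:smooth}, the probability that $\x$ or one of its neighbors satisfies a wide term is at most $(1+\alpha n)m\kappa^r\le\delta/2$.

Let $F_i$ be the set of narrow terms preceding $T_i$. Let $G_i$ be the event that $\x$ satisfies none of them, and let $\sigma_i(\x)$ be the number of neighbors of $\x$ that satisfy at least one. We show that
\begin{equation}\label{eq:ppz}
\E\left[1_{G_i}(\x)\,\kappa^{-\sigma_i(\x)/r}\right]\le1.
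\end{equation}
Fix an order of the coordinates. Call $j$ \emph{forced} if $x_j$ is the last variable of a term in $F_i$ whose other literals are satisfied by $\x$. Whether $j$ is forced depends only on earlier coordinates. If it is forced, call the value of $x_j$ that falsifies the first such term the \emph{required} value.

Reveal the coordinates in order, starting with a capital of $1$. At a forced coordinate, multiply the capital by $1/\kappa$ if the required value appears, and by $0$ otherwise. The required value has conditional probability at most $\kappa$, so the expected capital never increases. On $G_i$ all required values appear. Thus $\E[1_{G_i}\kappa^{-\phi}]\le1$, where $\phi$ is the number of forced coordinates.

Now fix $\x\in G_i$ and choose the order uniformly at random. If $\x^{\oplus j}$ satisfies a term of $F_i$, then $x_j$ occurs in that term, and it comes last with probability at least $1/r$. So the expectation of $\phi$ is at least $\sigma_i(\x)/r$, and \eqref{eq:ppz} follows by convexity.

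By \eqref{eq:ppz} and Markov's inequality, the probability that some $i$ has $\x\in G_i$ and $\sigma_i(\x)>r^2$ is at most $m\kappa^r\le\delta/2$. Suppose that neither of the two exceptional events occurs, and let $T_i$ be the first term satisfied by $\x$. It is narrow, and $\x\in G_i$. A flip that changes the label must either falsify $T_i$ or satisfy a term of $F_i$. Hence $\sens(\x)\le r+r^2$.
\end{proof}

From now on, take $L$ from Claim~\ref{cl:sens} with $\delta=\gamma/(1+\alpha n)$, and put $\Lambda=16\alpha^2wL^2$. Note that
\begin{equation}\label{eq:slack}
\hat p(I)>2\theta\quad\Longrightarrow\quad
\tau_d\,\hat p(I)>32\gamma\ \text{ and }\ \theta<p(I)\le2\hat p(I).
\end{equation}

\begin{claim}\label{cl:few}
In every call to \textsc{Visit}, and for every $d$, each of the families $\cu_1,\ldots,\cu_d$ has at most $\Lambda^d$ members.
\end{claim}

\begin{proof}
Let $A$ be the set of points that have sensitivity greater than $L$, or have a neighbor that does. By Claim~\ref{cl:sens} and \eqref{eq:smooth}, $\cd(A)\le\gamma$. Let $Z$ be the set of points $\z\notin A$ that satisfy $I$ and expose a literal whose variable is not in $I$.

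Every $\z\in Z$ has a negative neighbor $\x\models I$ with $\sens(\x)\le L$. Such an $\x$ has at most $L$ positive neighbors, each of probability at most $\alpha\cd(\x)$. Therefore
\[
\cd(Z)\le\alpha L\,p(I).
\]
On the other hand, by \eqref{eq:slack}, every $U\in\cu_i$ satisfies
\[
\Pr(\z\in Z,\ U\subseteq E(\z))\ \ge\ b(I,U)-\gamma\ \ge\ \frac{\tau_d\,\hat p(I)}2-2\gamma\ \ge\ \frac{\tau_d\,p(I)}8.
\]
A point of $Z$ exposes at most $L$ literals, and so at most $L^i$ sets of size $i$. Summing over $U$ gives
\[
|\cu_i|\le\frac{8\alpha L^{i+1}}{\tau_d}\le8\alpha L^{d+1}(2\alpha w)^d\le\Lambda^d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
The first item is immediate. For the second, suppose that $I\subseteq T$ is visited and is not added to $\cc$. By \eqref{eq:slack}, $p(I)>0$. Let $U$ be given by Claim~\ref{cl:progress}, and let $d=|U|\le w-|I|$. Every nonempty $U'\subseteq U$ has $b(I,U')\ge b(I,U)$, so
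\[
\hat b(I,U')\ge\tau_d\,p(I)-\gamma\ge\tau_d\,\hat p(I)-2\gamma\ge\tau_d\,\hat p(I)/2.
\]
Thus $U\in\cu_d$, and the strictly larger subset $I\cup U$ of $T$ is visited. Starting from $I=\emptyset$, this must end with a subset of $T$ being added to $\cc$.

For the third item, let $N_k$ be the number of calls on terms of width $k$. We have $N_0=1$, and Claim~\ref{cl:few} gives $N_k\le\sum_{d=1}^kN_{k-d}\Lambda^d$. By induction, $N_k\le(2\Lambda)^k$. Each call uses at most $1+2nw^2\Lambda^w$ estimates. Finally, both $w$ and $\ln\alpha$ are at most $\ln(1/\gamma)$, so $\Lambda=(\alpha\ln(nm/\gamma))^{O(1)}$.
\end{proof}

To learn a DNF, it remains to choose a few terms from $\cc$. For a DNF $H$ and a term $I$, let
\[
a(H,I)=\Pr(f(\x)=1,\ H(\x)=0,\ \x\models I).
\]

\begin{algorithm}[ht]
\caption{Learning a DNF}\label{alg:dnf}
\begin{algorithmic}
\STATE Set $t=\lceil s\ln(4/\epsilon)\rceil$ and $\theta=\epsilon/(12t)$
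\STATE Draw $M=O(\gamma^{-2}wt\log n)$ examples and query all their neighbors
\STATE Use the empirical frequencies as the estimates $\hat p,\hat b,\hat a$
\STATE Let $\cc=\textsc{Search}(f,w,\theta)$, and let $H$ be the empty DNF
\IF{$\cc\ne\emptyset$}
\STATE Repeat $t$ times: add to $H$ a term $I\in\cc$ maximizing $\hat a(H,I)$
\ENDIF
\STATE Return $H$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every quantity that the algorithm might estimate is specified by at most $t+2$ terms of width at most $w$. There are $n^{O(wt)}$ such quantities. By Hoeffding's inequality and a union bound, with probability at least $7/8$ all the estimates have error at most $\gamma$. Assume that this is so.

By Lemma~\ref{lem:search}, each term of $f$ of width at most $w$ has a subset in $\cc$. Hence some $s$ or fewer members of $\cc$ cover all the positive points, except for a set of probability at most $\epsilon/4$. If $\cc$ is empty, the empty DNF is accurate enough.

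Otherwise, let $u_i=\Pr(f(\x)=1,H(\x)=0)$ after $i$ steps. Some $I\in\cc$ has $a(H,I)\ge(u_i-\epsilon/4)/s$, and the chosen term is within $2\gamma$ of the best one. Thus $v_i=u_i-\epsilon/4-2s\gamma$ satisfies $v_{i+1}\le(1-1/s)v_i$. Since $v_0\le1$, we get $v_t\le\epsilon/4$. Since $2s\gamma<\epsilon/4$, we get $u_t<3\epsilon/4$. Each chosen term contains negative points of probability at most $3\theta$, and these contribute at most $3\theta t=\epsilon/4$ in total. So the error is less than $\epsilon$.

The bound on $M$ follows from the definition of $\gamma$. For the running time, we have $\ln(n(s+1)/\gamma)=O(\alpha w\ln(4ns/\epsilon))$. We now use the inequality
\begin{equation}\label{eq:log}
(\ln y)^w\le w!\,y\qquad(y\ge1),
\end{equation}
which follows from the Taylor series of $e^{\ln y}$. It shows that the bound $N$ of Lemma~\ref{lem:search} is at most $\poly(n,s,1/\epsilon)(2\alpha w)^{O(w)}$. The running time is polynomial in $n$, $N$ and $M$.
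\end{proof}

Note that Algorithm~\ref{alg:dnf} is a $1$-local statistical algorithm. For constant $\alpha$ and $s,1/\epsilon\le\poly(n)$, it uses $n^{O(\log\log n)}$ statistics with tolerance $1/\poly(n)$.

\subsection{Noisy answers and decision lists}

Under \emph{persistent noise} of rate $\eta$, the label of every point of $\cx$ is flipped once and for all, independently with probability $\eta$. Examples and queries both report the corrupted labels, so repeating a query is useless. The error is still measured against $f$.

\begin{corollary}
For all constants $\alpha\ge1$ and $\eta<1/2$ there is a constant $C$ with the following property. If $n\ge C\log(4s/\epsilon)$, the first part of Corollary~\ref{cor:main} holds under persistent noise of known rate $\eta$.
\end{corollary}

\begin{proof}
Let $\tilde f$ denote the corrupted labels. Then $(\tilde f(\z)-\eta)/(1-2\eta)$ is an unbiased estimate of $f(\z)$. Each of $p,b,a$ is the expectation of a known indicator times at most $w+1$ factors $f(\z)$ or $1-f(\z)$, at distinct points $\z$. For instance,
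\[
b(I,U)=\E\Big[1_{\x\models I\cup U}\ f(\x)\prod_{j}\big(1-f(\x^{\oplus j})\big)\Big],
\]
where $j$ ranges over the variables of $U$. Substituting the unbiased estimates gives an unbiased estimate of the product. Its magnitude is at most $(1-2\eta)^{-w-1}=\poly(s/\epsilon)$. If the noise were drawn afresh for each example and its neighbors, $M=\poly(s/\epsilon)\log n$ examples would therefore give accuracy $\gamma$ for all the statistics, with probability $7/8$.

The two noise models can be coupled to agree unless two examples are within distance $2$ of each other. This has probability at most $M^2(n+1)^2\kappa^n$, which is at most $1/8$ for large enough $C$.
\end{proof}

Combining the search with Rivest's covering strategy \cite{Riv87} extends the result to decision lists.

\begin{corollary}
Decision lists with at most $s$ rules of width at most $w$ are learnable with $1$-local queries, under every $\alpha$-smooth distribution, in time $\poly(n,s,1/\epsilon)(2\alpha w)^{O(w)}$.
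\end{corollary}

\begin{proof}
We build a list $H$ in $s$ rounds, starting from the empty list. A point is \emph{covered} if it satisfies a term of $H$. At the start of a round, define two functions $g_0,g_1$ by setting $g_c(\x)=0$ if and only if $\x$ is uncovered and $f(\x)\ne c$. Each is a decision list with at most $|H|+s$ rules, and can be evaluated wherever $f$ is known. Run $\textsc{Search}(g_c,w,\theta)$ for both values of $c$, on fresh samples that make each run's estimates accurate with probability $1-1/(8s)$. Then append the rule $(I,c)$ for every term $I$ returned for $g_c$.

After round $i$, every point satisfying one of the first $i$ terms of $f$ is covered. Indeed, by induction, $g_{c_i}$ is identically $1$ on $T_i$ in round $i$, so a subset of $T_i$ is appended. At the end all points are covered. Each appended rule misclassifies points of probability at most $3\theta$.

It remains to choose $\theta$. Let $B=2\alpha w\ln(4ns/\epsilon)\ge2$ and $\theta=\epsilon/(sB^{Cw})$, where $C$ is a large absolute constant. As long as $|H|+s\le1/\theta$, Lemma~\ref{lem:search} bounds each output by $(CB)^{c'w}$ terms, where $c'$ does not depend on $C$. For large enough $C$ this is at most $B^{Cw}/7$. Hence the condition $|H|+s\le1/\theta$ holds throughout, and the total error is at most $2s\cdot(B^{Cw}/7)\cdot3\theta<\epsilon$. The running time is $\poly(n,s,1/\epsilon)B^{O(w)}$, and \eqref{eq:log} gives the stated bound.
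\end{proof}

\section{Lower Bounds}\label{sec:lower}

We begin with a reduction that makes local queries useless, and then derive both lower bounds from it. As in the type~A reductions of \cite{BDS16}, the target will equal $1$ outside a code. To keep the distribution uniform, the code must occupy an inverse-polynomial fraction of the cube. To keep the target a small DNF, its checks must have logarithmic width.

In this section we identify $\{-1,1\}$ with $\F_2$. For integers $1\le q\le k$, let
\[
n=8^k,\qquad R=\lceil2q\log_2(ek/q)\rceil,\qquad K=\lfloor k/R\rfloor,
\]
and assume that $R\le k$. Observe that $K\to\infty$ if $q=o(\log n)$. If $q\le\log^{1-\delta}n$ for a fixed $\delta>0$, then $K\ge k^{\delta/2}$ for large $k$, and so $K^k=n^{\Omega(\log\log n)}$. A \emph{$k$-junta} is a function that depends on at most $k$ variables.

\begin{lemma}\label{lem:reduction}
With every $k$-junta $g:\F_2^{Kk}\to\{0,1\}$ one can associate a function $f_g:\F_2^n\to\{0,1\}$ such that the following hold.
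\begin{enumerate}
\item The function $f_g$ is a DNF with at most $n$ terms.
\item A randomized procedure, which does not depend on $g$, turns a uniform example $(\x,g(\x))$ into a uniform example for $f_g$, and correctly answers every query within distance $q$ of it. Each operation takes time $\poly(n)$.
\item There is an efficient randomized map $\varphi$, which does not depend on $g$, such that $f_g(\varphi(\x))=g(\x)$ always. For uniform $\x$, the distribution of $\varphi(\x)$ is pointwise at most $2^k$ times the uniform distribution.
\end{enumerate}
\end{lemma}

\begin{proof}
We first construct a linear code by the greedy method. Start with the $R$ unit vectors of $\F_2^R$. Add $k$ further vectors, each of which is not a sum of at most $2q-1$ earlier ones. This is possible because
\[
\sum_{i<2q}\binom{2k}{i}<(ek/q)^{2q}\le2^R,
\]
and it takes time $2^{O(k)}$. Any $2q$ of the vectors are linearly independent. They are therefore the columns of a parity-check matrix for a code of length $k+R$ and distance greater than $2q$, which appends $R$ check bits to $k$ message bits.

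Split $\x\in\F_2^{Kk}$ into $K$ blocks of length $k$, and encode each block. This defines a linear map $\Enc$. Its image is a code of length $K(k+R)\le n$, distance greater than $2q$, and density $2^{-KR}\ge2^{-k}$. Write a point of $\F_2^n$ as $(\z,\y)$, where $\z$ has length $K(k+R)$, and define
\[
f_g(\z,\y)=
\begin{cases}
g(\x)&\text{if }\z=\Enc(\x),\\
1&\text{if }\z\text{ is not a codeword.}
\end{cases}
\]
To write $f_g$ as a DNF, take one term for each invalid assignment to each block. Add at most $2^k$ terms that compute $g$ on the message bits. There are at most $K4^k+2^k\le n$ terms, which proves the first item. The third holds with $\varphi(\x)=(\Enc(\x),\y)$ for a uniform $\y$.

For the second item, draw $\e\in\F_2^{K(k+R)}$ uniformly. If it is within distance $q$ of a codeword, subtract that codeword from it. This can be done by exhaustive search in each block. Output $(\z,\y)$, where $\z=\Enc(\x)+\e$ and $\y$ is uniform. The coset of $\e$ is uniform and, given $\e$, the point $\z$ is uniform in that coset. Thus $(\z,\y)$ is uniform.

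Suppose that a codeword $\mathbf c$ is within distance $q$ of $\z$. Then the codeword $\mathbf c-\Enc(\x)$ is within distance $q$ of $\e$. So the subtraction took place, and $\e$ has weight at most $q$. It follows that $\mathbf c-\Enc(\x)$ has weight at most $2q$, and hence $\mathbf c=\Enc(\x)$. We can therefore label every point within distance $q$ of the example, including the example itself. The label is $g(\x)$ if its first part is $\Enc(\x)$, and $1$ otherwise.
\end{proof}

\begin{corollary}\label{cor:sq}
Suppose that a $q$-local statistical algorithm learns $n$-term DNFs to accuracy $1/n$ under the uniform distribution, using $Q$ statistics with tolerance $\gamma$. Then
\[
Q/\gamma^2\ge\tfrac34K^k-1.
\]
In particular, $Q/\gamma^2$ is superpolynomial if $q=o(\log n)$, and is $n^{\Omega(\log\log n)}$ if $q\le\log^{1-\delta}n$ for a fixed $\delta>0$.
\end{corollary}

\begin{proof}
We use the standard argument for parities \cite{Kea98,BFJ94}. Let $g_S$ be the parity of a uniformly chosen set $S$ of $k$ of the $Kk$ variables, and let $\chi_S=(-1)^{g_S}$. There are at least $K^k$ choices of $S$.

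Average a statistic over the randomness of the procedure in Lemma~\ref{lem:reduction}. This shows that every $q$-local statistic of $f_{g_S}$ has the form
\[
\E_{\x}[\psi_0(\x)+\psi_1(\x)\chi_S(\x)],
\]
where $\psi_0,\psi_1$ are $[-1,1]$-valued and do not depend on $S$. Let the oracle answer $\E[\psi_0]$ whenever this is within the tolerance, and answer exactly otherwise. By Parseval's identity, the answer $\E[\psi_0]$ is within the tolerance for all but $\gamma^{-2}$ sets $S$.

Fix the randomness of the algorithm. For all but $Q/\gamma^2$ sets $S$, it receives the same answers and returns the same hypothesis. Two different targets $f_{g_S}$ disagree on at least a $2^{-k-1}\ge2/n$ fraction of the cube, so this hypothesis is accurate for at most one of them. The success probability is thus at most $(Q/\gamma^2+1)/K^k$.
\end{proof}

Together with Corollary~\ref{cor:main}, this determines the statistical complexity to be $n^{\Theta(\log\log n)}$ for every $1\le q\le\log^{1-\delta}n$. For general algorithms we get the following reduction.

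\begin{corollary}\label{cor:junta}
Suppose that $n$-term DNFs can be learned to accuracy $1/n$ under the uniform distribution with $q$-local queries, in time $t(n)$. Then $k$-juntas on $Kk$ variables can be learned from uniform random examples alone, with error at most $2^{-k}$ and constant success probability, in time $t(n)2^{O(k)}$. In particular:
\begin{enumerate}
\item If $q\le\log^{1-\delta}n$ and $t(n)=n^{o(\log\log n)}$, then $k$-juntas on $k^{1+\delta/2}$ variables are learnable in time $k^{o(k)}$.
\item If $q=o(\log n)$ and $t(n)=\poly(n)$, then $k$-juntas on $\omega(k)$ variables are learnable in time $2^{O(k)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Run the learner on $f_g$, supplying its examples and answers by Lemma~\ref{lem:reduction}. If its output $h$ has error less than $1/n$, then $h(\Enc(\x),\y)$ disagrees with $g(\x)$ with probability less than $2^k/n=4^{-k}$. By Markov's inequality, fixing $\y$ at random gives a hypothesis with error at most $2^{-k}$, except with probability $2^{-k}$. The two special cases follow from the bounds on $K$ noted above.
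\end{proof}

Exhaustive search learns $k$-juntas on $Kk$ variables in time $(2K)^{O(k)}$. To our knowledge, no algorithm achieves time $K^{o(k)}$ as $K\to\infty$; the known improvements \cite{MOS04,GV15} affect only the constant in the exponent. Our lower bound for general algorithms rests on the assumption that no such algorithm exists. Hardness results for juntas have recently been derived from lattice assumptions \cite{Var26}, but we do not know how to derive this particular assumption from them.

\section{Conclusion and Future Work}

The negative results of \cite{BDS16} use distributions whose examples are isolated from their neighbors. We have shown that a little noise, added to any distribution, changes the situation. Single flips then suffice to learn every DNF in almost polynomial time, and a radius of $\log^{0.99}n$ gives no further improvement for statistical algorithms.

Three questions remain. First, do $O(\log n)$-local queries suffice to learn DNFs in polynomial time? Our lower bound suggests that no smaller order of radius does. Second, our lower bound uses inverse-polynomial accuracy, so $1$-local queries might give polynomial time for constant $\epsilon$. Finally, the hard formulas check a code on $\omega(\log n)$ variables, which a decision tree of logarithmic depth cannot do. It would be interesting to know whether decision trees are learnable in polynomial time with $1$-local queries.

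\end{document}
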